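# Identification in Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### Two Counterexamples and a Short Proof of a Corrected Theorem

**Abstract**

The identification theorem of Gunsilius and Van Dijcke asserts that, as the fidelity weight diverges fast enough, solutions of the convexified Mumford–Shah problem have vanishing gradients and their jump sets converge in Hausdorff distance to the graph of the regression function. We show that this statement is false in every dimension $d\ge2$, and prove it for bounded domains when $d=1$. We give a short proof of a corrected theorem in all dimensions. It assumes a bounded domain, a density bounded above and below, and a bounded regression function of finite Mumford–Shah energy that is continuous on an open set of full measure. The gradient assertion then holds, and the Hausdorff assertion holds for jumps measured at a slowly shrinking resolution. The proof uses test fields and needs no fine structure theory for the solutions.

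**Keywords:** bounded variation, calibration, identification, Mumford–Shah functional, nonparametric regression.

**JEL Codes:** C14, C21

## 1 Introduction

An estimator of unknown discontinuities should recover them when the population is observed and the regularization is removed. Gunsilius and Van Dijcke (2024), henceforth GV, estimate discontinuous regression surfaces by a convex relaxation of the Mumford–Shah functional. Their Theorem 1, which is unchanged in the revision of May 2025, is a recovery guarantee of this kind.

That theorem cannot be proved at its printed strength, because it is false for $d\ge2$. This article gives counterexamples and a short proof of a corrected statement.

There are two obstructions. First, GV infer from their assumptions that the discontinuity set is closed up to a negligible set. It can in fact be dense, and then both of their conclusions can fail on a cube. Second, their argument shows that a fixed misplaced jump becomes infinitely costly as the fidelity weight $\lambda$ grows. But the solution moves with $\lambda$, and it can retain misplaced jumps of ever smaller mass. On an irregular domain this happens even for a Lipschitz regression function.

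Our Theorem 1, for bounded domains, makes one change for each obstruction. It assumes continuity on an open set of full measure, a property that GV's proof already uses. It also measures jumps at a resolution $r\to0$ with $\lambda r^{d+2}\to\infty$. GV's argument relies on rectifiability of the solution's jump set, the area formula, a density theorem and a case analysis. Here, one vertical test field gives an $L^1$ estimate, from which the Hausdorff statement follows directly. A perturbation of a nearly optimal test field then controls the gradient.

The closest earlier results concern the non-convex functional. Richardson (1992) proved convergence of its discontinuity sets in the plane. Alberti et al. (2003, §§5.4–5.5) constructed calibrations at large $\lambda$ for regular data without jumps and for indicators of regular sets. Morini (2002) treated piecewise regular data jumping across a smooth hypersurface. Our one-dimensional proof adapts these constructions. Our $L^1$ estimate is a lifted form of the standard comparison with the datum, recalled in Morini's introduction.

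The relaxation itself comes from Alberti et al. (2003) and Pock et al. (2009). For the homogeneous Dirichlet problem it is exact in dimension one (Chambolle, 2001) but has a gap in dimension two (Carioni and Patrini, 2026). We therefore do not assume that solutions are indicator functions.

## 2 Free Discontinuity Regression

Appendix A collects the notation and the standard facts we use.

### 2.1 Regression framework

Let $f(x)=\mathbb E[Y\mid X=x]$, where $X$ has density $f_X$ on a bounded open set $\mathcal X\subset\mathbb R^d$. Put $Q=\mathcal X\times\mathbb R$. For a function $u$ on $\mathcal X$, let $\mathbb 1_u$ be the indicator of $\{(x,t):t<u(x)\}$. Its jump set $\Gamma_u:=J_{\mathbb 1_u}$ is the complete graph of $u$. It includes the vertical walls over the discontinuities, and so records both their location and their size.

### 2.2 The convex problem

Fix $\nu>0$. Let $K_\lambda$ be the set of bounded continuous fields $p=(p^x,p^t):Q\to\mathbb R^d\times\mathbb R$ with

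$$p^t(x,t)\ge \frac{|p^x(x,t)|^2}{4f_X(x)}-\lambda f_X(x)(t-f(x))^2\quad\text{for a.e. }x\text{ and all }t,\tag{1}$$

$$\Big|\int_{t_1}^{t_2}p^x(x,t)\,dt\Big|\le\nu\quad\text{for all }x,t_1,t_2.\tag{2}$$

Let $C$ consist of the $v\in SBV_{\rm loc}(Q;[0,1])$ with $|Dv|(Q)<\infty$ such that $v(x,-\infty)=1$ and $v(x,+\infty)=0$ for a.e. $x$. The population problem is

$$\min_{v\in C}E_\lambda(v),\qquad E_\lambda(v):=\sup_{p\in K_\lambda}\int_Qp\cdot Dv.\tag{3}$$

GV use fields vanishing at infinity. This gives the same $E_\lambda$ (Appendix B.1).

## 3 Identification of the Discontinuity Sets and Jump Sizes

The proofs of the results in this section are in Appendix B.

### 3.1 The printed statement

GV make the following assumptions.

**Assumption 1.** *There are constants $k,c$ with $1/k\le f_X\le k$ and $|f|\le c$ a.e. Moreover, $f\in SBV(\mathcal X)$ and $\int_{\mathcal X}|\nabla f|^2dx+\mathcal H^{d-1}(S_f)<\infty$.*

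**Assumption 2.** *Every ball centered on $S_f$ meets $S_f$ in positive $\mathcal H^{d-1}$-measure, and $f$ is Lipschitz on every subset of $\mathcal X$ at positive distance from $S_f$.*

Their theorem asserts that, if $\lambda_n\to\infty$ fast enough, any solutions $v_n$ of (3) with $\lambda=\lambda_n$ satisfy

$$\text{(A)}\quad\nabla v_n\to0\ \text{ a.e.},\qquad\qquad\text{(B)}\quad d_H(J_{v_n},\Gamma_f)\to0.$$

For $d\ge2$, no speed of divergence makes this true.

**Proposition 1.** *Let $d\ge2$ and $\nu>0$.*

*(a) On the unit cube with uniform density, there are an $f$ satisfying Assumptions 1 and 2 and a single $v$ that solves (3) for every $\lambda>0$, such that $|\nabla v|=1/2$ on $\mathcal X\times(0,1)$ and $d_H(J_v,\Gamma_f)\ge1$.*

*(b) There are a bounded open $\mathcal X$ with infinitely many components, a Lipschitz $f$, and $\eta>0$ such that, for the uniform density and every $\lambda>0$, problem (3) has a solution $v$ with $d_H(J_v,\Gamma_f)\ge\eta$.*

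With one regressor the printed statement holds, without Assumption 2 and at any speed.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R$ be bounded and open, and let Assumption 1 hold. For all large $\lambda$, problem (3) has a unique solution. It has the form $\mathbb 1_{u_\lambda}$, and $d_H(\Gamma_{u_\lambda},\Gamma_f)=o(\lambda^{-1/4})$. In particular, (A) and (B) hold whenever $\lambda_n\to\infty$.*

### 3.2 The corrected theorem

We replace Assumption 2 by the following.

**Assumption 3.** *The function $f$ is continuous on an open set $\mathcal X'\subset\mathcal X$ of full Lebesgue measure.*

This follows from Assumption 2 whenever $\mathcal X\cap\overline{S_f}$ is Lebesgue null, as GV take it to be. Proposition 1(b) shows that (B) must still be modified. For a ball $B=B_r(z)\subset Q$, let $v_B$ be the mean of $v$ on $B$, and set

$$\operatorname{osc}_rv(z):=\frac1{|B|}\int_B|v-v_B|,\qquad J_v^r:=\Big\{z:B_r(z)\subset Q,\ \operatorname{osc}_rv(z)\ge\tfrac14\Big\}.$$

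At a jump point, $\operatorname{osc}_rv$ tends to half the jump as $r\to0$. We call $J^r_v$ the *jump set at resolution $r$*. Any threshold in $(0,1/2)$ would serve.

Under Assumption 1, inequality (5) below gives $M:=\sup_\lambda E_\lambda(\mathbb 1_f)<\infty$. Every solution of (3) has energy at most $M$, and this is the only property of solutions we need.

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ be bounded and open, let Assumptions 1 and 3 hold, and fix $\nu>0$. Let $\lambda_n\to\infty$, and let $v_n\in C$ satisfy $E_{\lambda_n}(v_n)\le M$. Then:*

*(i) $\|v_n-\mathbb 1_f\|_{L^1(Q)}\le2(kM|\mathcal X|/\lambda_n)^{1/2}$.*

*(ii) If $r_n\to0$ and $\lambda_nr_n^{d+2}\to\infty$, then $d_H(J^{r_n}_{v_n},\Gamma_f)\to0$.*

*(iii) $|Dv_n|(Z)\to0$ for every compact $Z\subset Q\setminus\overline{\Gamma_f}$.*

*(iv) There are numbers $\Lambda_n$, depending only on $\mathcal X,f,f_X,\nu$, such that $\nabla v_n\to0$ a.e. whenever $\lambda_n\ge\Lambda_n$ for all $n$.*

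By (i), the limit of any sequence of solutions is $\mathbb 1_f$, whose gradient is zero and whose jump set is exactly $\Gamma_f$. Part (iv) is (A), with a precise meaning given to "fast enough". Parts (ii) and (iii) replace (B): misplaced jumps may persist, but they are invisible at resolution $r_n$ and their mass vanishes locally.

## 4 Conclusion

On a bounded domain, under Assumptions 1 and 3, the convex problem identifies the complete graph of $f$ in the sense of Theorem 1. Under GV's assumptions, the printed statement holds on such domains for $d=1$ and can fail for every $d\ge2$.

Two questions remain for $d\ge2$. We neither prove nor refute (B) under the two further hypotheses that the domain is Lipschitz and that $S_f$ is closed up to an $\mathcal H^{d-1}$-null set. We also do not decide whether the speed restriction in (iv) is necessary.

## References

Alberti, G., Bouchitté, G. and Dal Maso, G. (2003), 'The calibration method for the Mumford–Shah functional and free-discontinuity problems', *Calculus of Variations and Partial Differential Equations* **16**(3), 299–333. Numbering follows arXiv:math/0105013.

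Ambrosio, L., Fusco, N. and Pallara, D. (2000), *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.

Band, R., Egger, S. K. and Taylor, A. (2017), 'The spectral position of Neumann domains on the torus', arXiv:1707.03488.

Carioni, M. and Patrini, G. (2026), 'A non-zero gap for the planar Mumford–Shah convex lifting and the nonexistence of crack-tip calibrations', arXiv:2611.26245.

Chambolle, A. (2001), 'Convex representation for lower semicontinuous envelopes of functionals in $L^1$', *Journal of Convex Analysis* **8**(1), 149–170.

Gunsilius, F. and Van Dijcke, D. (2024), 'Free discontinuity regression: With an application to the economic effects of internet shutdowns', version of September 16, 2024; revised May 2025, arXiv:2309.14630.

Morini, M. (2002), 'Global calibrations for the non-homogeneous Mumford–Shah functional', *Annali della Scuola Normale Superiore di Pisa* **1**(3), 603–648.

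Pock, T., Cremers, D., Bischof, H. and Chambolle, A. (2009), 'An algorithm for minimizing the Mumford–Shah functional', *IEEE International Conference on Computer Vision*, 1133–1140.

Richardson, T. J. (1992), 'Limit theorems for a variational problem arising in computer vision', *Annali della Scuola Normale Superiore di Pisa* **19**(1), 1–49.

## A Notation and Definitions

We write $|A|$ for Lebesgue measure, $d_H$ for Hausdorff distance, $S_u$ for the approximate discontinuity set and $J_u$ for the approximate jump set. The density of the absolutely continuous part of $Dv=(D_xv,D_tv)$ is $\nabla v$.

For bounded $u\in SBV(\mathcal X)$, the finite measure $D\mathbb 1_u$ is concentrated on $\Gamma_u$. Hence $\mathbb 1_u$ is a.e. constant on any connected open subset of $Q$ that misses $\Gamma_u$. For bounded continuous $p$, the flux formula of Alberti et al. (2003, Lemma 2.10) reads

$$\int p\cdot D\mathbb 1_u=\int_{\mathcal X}\big[p^x(x,u)\cdot\nabla u-p^t(x,u)\big]dx+\int_{S_u}\Big(\int_{u^-}^{u^+}p^x\,dt\Big)\cdot\rho_u\,d\mathcal H^{d-1},\tag{4}$$

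where $u^\pm$ are the traces and $\rho_u$ is the normal pointing toward $u^+$. Completing the square and using (1) and (2) gives

$$E_\lambda(\mathbb 1_u)\le MS_\lambda(u):=\int_{\mathcal X}\big(|\nabla u|^2+\lambda(u-f)^2\big)f_X\,dx+\nu\mathcal H^{d-1}(S_u).\tag{5}$$

Proposition 1(a) also uses a special case of the $SBV$ closure theorem (Ambrosio et al., 2000, Theorems 4.7–4.8). If uniformly bounded $f_j\in SBV(\mathcal X)$ converge in $L^1$ to $f$, with $\nabla f_j=0$ and $\sup_j\mathcal H^{d-1}(S_{f_j})<\infty$, then $f\in SBV(\mathcal X)$, $\nabla f=0$ and $\mathcal H^{d-1}(S_f)<\infty$.

## B Proofs

### B.1 Two observations

*Cutoffs.* Let $p\in K_\lambda$, and let $\chi:Q\to[0,1]$ be continuous with every set $\{t:\chi(x,t)>s\}$ an interval. Then $\chi p\in K_\lambda$. Indeed, (1) defines a convex set containing $0$, and (2) follows from $\chi=\int_0^1\mathbb 1\{\chi>s\}\,ds$. Letting $\chi\uparrow1$ shows that compactly supported fields suffice in (3).

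*Monotonicity.* Suppose $E_\lambda(v)<\infty$. Since $(0,\varphi)\in K_\lambda$ for every nonnegative $\varphi\in C_c(Q)$, scaling $\varphi$ gives $D_tv\le0$. By the limits imposed in $C$, there are probability measures $\mu_x$ with

$$v(x,t)=\mu_x((t,\infty))\ \text{ a.e.},\qquad-D_tv=dx\otimes\mu_x.\tag{6}$$

In particular, $|D_tv|(Q)=|\mathcal X|$.

### B.2 Proof of Theorem 1

**Part (i).** Let $E_\lambda(v)\le M$. For $\varphi\in C_c(\mathcal X'\times\mathbb R;[0,1])$, the field $(0,-\lambda k^{-1}(t-f)^2\varphi)$ is continuous by Assumption 3 and lies in $K_\lambda$. Letting $\varphi\uparrow1$ and using (6) and Fubini's theorem,

$$2\int_Q|t-f|\,|v-\mathbb 1_f|=\int_{\mathcal X}\int(t-f(x))^2\,d\mu_x(t)\,dx\le\frac{kM}\lambda.$$

For measurable $A\subset\mathcal X$, split $A\times\mathbb R$ according to whether $|t-f|\le\delta$. This gives

$$\int_{A\times\mathbb R}|v-\mathbb 1_f|\le\inf_{\delta>0}\Big(2\delta|A|+\frac{kM}{2\lambda\delta}\Big)=2\sqrt{kM|A|/\lambda}.\tag{7}$$

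Take $A=\mathcal X$.

**Part (ii).** Apply (7) with $A$ the projection of $B_{r_n}(z)\subset Q$. Uniformly in $z$,

$$\big|\operatorname{osc}_{r_n}v_n(z)-\operatorname{osc}_{r_n}\mathbb 1_f(z)\big|\le\frac2{|B_{r_n}|}\int_{B_{r_n}(z)}|v_n-\mathbb 1_f|=O\big((\lambda_nr_n^{d+2})^{-1/2}\big)\to0.$$

If the ball misses $\Gamma_f$, then $\operatorname{osc}_{r_n}\mathbb 1_f(z)=0$. So for large $n$, all of $J_{v_n}^{r_n}$ lies within $r_n$ of $\Gamma_f$.

Conversely, each fixed $z\in\Gamma_f$ has $\operatorname{osc}_{r_n}\mathbb 1_f(z)\to1/2$, and so belongs to $J_{v_n}^{r_n}$ for large $n$. Apply this to a finite $\eta$-net of the bounded set $\Gamma_f$, with $\eta>0$ arbitrary.

**Part (iii).** Let $\varphi\in C_c(\mathcal X\times(-R,R);\mathbb R^d)$ satisfy $|\varphi|\le\nu/(2R)$. Then $(\varphi,k|\varphi|^2/4)\in K_\lambda$. Testing with these fields and using (6) bounds $|Dv_n|(\mathcal X\times(-R,R))$ uniformly in $n$. Together with (i), this yields

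$$\int P\cdot Dv_n\to\int P\cdot D\mathbb 1_f\quad\text{for every }P\in C_c(Q;\mathbb R^{d+1}).\tag{8}$$

It suffices to find, for each $(x_0,t_0)\in Q\setminus\overline{\Gamma_f}$, a neighborhood $U$ with $|Dv_n|(U)\to0$. Near this point $\mathbb 1_f$ is a.e. constant. By the symmetry $f\mapsto-f$, $v\mapsto1-v(x,-t)$, we may suppose that the constant is $0$. Then $f\le t_0-3\delta$ a.e. near $x_0$, for some $\delta>0$. Choose a bounded continuous $b$ on $\mathcal X$ with $b\ge f$ a.e. and $b(x_0)=t_0-3\delta$, and put

$$U=\{(x,t)\in Q:2\delta<t-b(x)<4\delta\}.$$

We construct a nearly optimal field that can be perturbed in $U$ by a fixed amount. Given $\varepsilon>0$, choose $\lambda_0$ and a compactly supported $p\in K_{\lambda_0}$ with $\int p\cdot D\mathbb 1_f>M-\varepsilon$. Since $D\mathbb 1_f$ vanishes on $\{t>b\}$, a cutoff lets us assume that $p=0$ on $\{t\ge b+\delta\}$.

Condition (2) says that the curve $\gamma_x(t)=\int_{-\infty}^tp^x(x,s)\,ds$ has diameter at most $\nu$. By the parallelogram law, the whole curve lies within $\sqrt3\,\nu/2<7\nu/8$ of the midpoint of a pair of its points at maximal distance. (This is a weak form of Jung's theorem.) The same midpoint is within $7\nu/8$ of the curves for all nearby $x$. A partition of unity therefore gives a continuous $m:\mathcal X\to\mathbb R^d$ with

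$$|m(x)-\gamma_x(t)|\le7\nu/8\quad\text{for all }x,t.\tag{9}$$

Since $\gamma_x\equiv0$ for $x$ outside a compact set, we can take $m$ compactly supported. Choose a nonnegative $h\in C_c((\delta,2\delta))$ with integral one, and set

$$P=p+\big(h(t-b(x))\,[m(x)-\gamma_x(+\infty)],\ 0\big).$$

Let $q\in C_c(U;\mathbb R^{d+1})$ satisfy $|q|\le a:=\nu/(16\delta)$. We check that $P+q\in K_\lambda$ for all $\lambda$ above a threshold independent of $q$.

- *Condition (1).* On $\{t\le b+\delta\}$ we have $P+q=p$. Elsewhere $P+q$ is bounded independently of $q$, while $\lambda f_X(t-f)^2\ge\lambda\delta^2/k$.
- *Condition (2).* The primitive in $t$ of $(P+q)^x$ follows $\gamma_x$, moves along a segment to $m(x)$, and then stays in the closed ball of radius $\nu/8$ about $m(x)$. By (9), the union of the curve and this ball has diameter at most $\nu$. So does its convex hull.

Thus $\int(P+q)\cdot Dv_n\le M$ for large $n$. Take the supremum over $q$ and use (8):

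$$a\limsup_n|Dv_n|(U)\le M-\int P\cdot D\mathbb 1_f=M-\int p\cdot D\mathbb 1_f<\varepsilon.$$

Neither $a$ nor $U$ depends on $\varepsilon$, which proves (iii).

**Part (iv).** Over $\mathcal X'$, the set $\overline{\Gamma_f}$ lies in the graph of a continuous function. Hence $Q\setminus\overline{\Gamma_f}$ has full measure in $Q$. Exhaust it by increasing compact sets $Z_n$.

Since (iii) holds for all admissible sequences, there is $\Lambda_n$ such that $|Dv|(Z_n)\le2^{-n}$ whenever $\lambda\ge\Lambda_n$ and $E_\lambda(v)\le M$. If $\lambda_n\ge\Lambda_n$, then $\sum_{n\ge j}\int_{Z_j}|\nabla v_n|<\infty$ for each $j$. Therefore $\nabla v_n\to0$ a.e. $\square$

### B.3 Proof of Proposition 1

**Part (a).** We vary the familiar construction of a dense union of balls with finite perimeter. Let $(x_j,c_j)$ be a dense sequence in $\mathcal X\times[0,1]$. Choose balls $B_j=B_{r_j}(x_j)\subset\mathcal X$ with $r_{j+1}\le r_j/2$. Starting from $f_0=0$, let $f_j=c_j$ on $B_j$ and $f_j=f_{j-1}$ elsewhere.

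The $f_j$ converge a.e. and in $L^1$ to some $f$. Since $d\ge2$, we have $\sum_jr_j^{d-1}<\infty$. The closure theorem gives Assumption 1, with $\nabla f=0$.

The later balls cover at most a third of $B_j$, so $f=c_j$ on a subset of $B_j$ of positive measure. Consequently $f$ is not a.e. constant on any ball. As $Df$ consists only of its jump part, every ball in $\mathcal X$ meets $S_f$ in positive $\mathcal H^{d-1}$-measure. In particular, no nonempty subset of $\mathcal X$ has positive distance from $S_f$. Both parts of Assumption 2 follow.

Let $p\in K_\lambda$. Pick $y_j\in B_j$ at which $f(y_j)=c_j$ and (1) holds. Then $p^t(y_j,c_j)\ge0$. These points are dense in $\mathcal X\times[0,1]$, so $p^t\ge0$ on this whole set by continuity. Define

$$v(x,t)=\begin{cases}1,&t<0,\\(1-t)/2,&0\le t\le1,\\0,&t>1.\end{cases}$$

Then $\int p\cdot Dv\le0$ for all $p\in K_\lambda$. Since $0\in K_\lambda$, the energy is always nonnegative, so $v$ solves (3) for every $\lambda$.

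We have $|\nabla v|=1/2$ on $\mathcal X\times(0,1)$ and $J_v=\mathcal X\times\{0\}$. For each $s<1$, the function $\mathbb 1_f$ is nonconstant on $\mathcal X\times(s,2)$, so $\Gamma_f$ meets this set. Hence $d_H(J_v,\Gamma_f)\ge1$.

**Part (b).** We treat $d=2$. For larger $d$, take the product with $(0,1)^{d-2}$ and let all functions be constant in the added variables. The components of the domain will be bounded by gradient lines of separable Laplace eigenfunctions, as in the study of Neumann domains (Band et al., 2017).

Let $\mathcal X=\bigcup_{j\ge1}\mathcal X_j$, where

$$\mathcal X_j=\Big\{|x_1|<\frac\pi2,\quad|x_2-2^{-j}|<\frac1j\arcsin\big(16^{-j}(\cos x_1)^{j^2}\big)\Big\}.$$

Put $f_X=w:=1/|\mathcal X|$. Fix $\alpha>0$ with $16w\alpha^2\le\nu$, and define on $\mathcal X_j$

$$f=\alpha\sin x_1\,\cos\big(j(x_2-2^{-j})\big),\qquad u=\frac{\lambda}{\lambda+1+j^2}\,f.$$

On the smallest axis-parallel rectangle containing $\mathcal X_j$, this formula gives $|\nabla f|\le2\alpha$ and $|f-\alpha\sin x_1|\le\alpha16^{-j}$. For $i<j$, we have $\operatorname{dist}(\mathcal X_i,\mathcal X_j)\ge2^{-i-2}$. Hence $f$ is Lipschitz on $\mathcal X$, say with constant $L$, and Assumptions 1–3 hold with $S_f=\emptyset$.

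Direct differentiation gives $\Delta u=\lambda(u-f)$. It also shows that $\nabla u$ is orthogonal to the gradient of $\sin(j(x_2-2^{-j}))/(\cos x_1)^{j^2}$. Thus $\nabla u$ is tangent to both sides of $\mathcal X_j$.

We now calibrate $\mathbb 1_u$. Take a smooth $T$ with $T(t)=t$ on $[-\alpha,\alpha]$, $0\le T'\le1$, and $T'=0$ outside $[-2\alpha,2\alpha]$. Set

$$p^x=2wT'(t)\nabla u,\qquad p^t=w\big[|\nabla u|^2-\lambda(u-f)^2-2\lambda(u-f)(T(t)-u)\big].$$

This field is bounded, continuous and divergence free. It satisfies (2) because $16w\alpha^2\le\nu$. It satisfies (1) because $T'^2\le1$ and

$$(u-f)^2+2(u-f)(T(t)-u)\le(T(t)-f)^2\le(t-f)^2.$$

By (4), $\int p\cdot D\mathbb 1_u=MS_\lambda(u)$.

For $v\in C$, apply the Gauss–Green formula to $(v-\mathbb 1_u)p$ on $(\mathcal X_j\cap\{|x_1|<\pi/2-s\})\times(-R,R)$. The curved sides contribute nothing. The top and bottom terms vanish as $R\to\infty$, by the limits in $C$ and bounded convergence. The two end terms then vanish as $s\to0$, since the ends shrink and $p^x$ is supported in $|t|\le2\alpha$. Summing over $j$ and using (5),

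$$E_\lambda(v)\ge\int p\cdot Dv=\int p\cdot D\mathbb 1_u\ge E_\lambda(\mathbb 1_u).$$

So $\mathbb 1_u$ is a solution, and its jump set is the graph of $u$. At the points $(\pi/6,2^{-j})$ we have $f=\alpha/2$, whereas $u\to0$ as $j\to\infty$. Therefore $d_H(\Gamma_u,\Gamma_f)\ge\alpha/(2+2L)$ for every $\lambda$. $\square$

Both examples remain valid if (1) is imposed at every $x$.

### B.4 Proof of Proposition 2

Here $S_f$ is a finite set $\{\xi_i\}$, and $f\in H^1(\mathcal X')$ for $\mathcal X'=\mathcal X\setminus S_f$. Let $w(x)=\operatorname{ess\,liminf}_{y\to x}f_X(y)$. This function is lower semicontinuous, takes values in $[1/k,k]$, and satisfies $w\le f_X$ a.e. The right side of (1) decreases with the weight, and $p$ and $f$ are continuous over $\mathcal X'$. So replacing $f_X$ by $w$ leaves $K_\lambda$ unchanged, and we make this replacement.

**The candidate.** Let $u$ minimize $\int w\,(u'^2+\lambda(u-f)^2)$ over $H^1(\mathcal X')$. Put $e=u-f$ and $\sigma=wu'$. Then $\sigma'=\lambda we$, and $\sigma$ vanishes at the ends of each component of $\mathcal X'$. In particular, $e$ has a zero in each component. Testing the equation with $e$ gives

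$$\int w\,(e'^2+\lambda e^2)=-\int wf'e'.$$

Thus $e$ is bounded in $H^1$ and tends to zero in $L^2$ as $\lambda\to\infty$. It follows that $e'\rightharpoonup0$, so both sides tend to zero. Apply $\|g\|_\infty^2\le2\|g\|_2\|g'\|_2$ to $e$ and $\sigma$ on each component. With $\delta=\lambda^{-1/4}$, we obtain

$$\|e\|_\infty=o(\delta),\qquad\|\sigma\|_\infty=o(\delta^{-1}),\qquad\|\sigma'\|_\infty=o(\delta^{-3}).\tag{10}$$

**The calibration.** Take $T$ as in B.3, with $\delta$ in place of $\alpha$. Let $\theta_i(x)=(1-|x-\xi_i|/\delta^2)_+$. For large $\lambda$, these functions have disjoint supports in $\mathcal X$. Fix smooth monotone $H_i:\mathbb R\to[0,1]$ equal to $0$ near $f(\xi_i-)$ and to $1$ near $f(\xi_i+)$. Define

$$\psi=2\sigma\,T(t-u)+\nu\sum_i\theta_iH_i(t),\qquad\varphi=\partial_t\psi,\qquad g=\lambda w(t-f)^2-\frac{\varphi^2}{4w}.$$

Since $\sigma$ vanishes at the ends of the components, $\varphi$ extends to a compactly supported Lipschitz function on $\mathbb R^2$ that is zero outside $Q$. By (10),

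$$8\delta|\sigma(x)|\le o(1)\min\{1,\operatorname{dist}(x,S_f)/\delta^2\}=o(1)\Big(1-\sum_i\theta_i(x)\Big).$$

The oscillation of $\psi(x,\cdot)$ is at most $8\delta|\sigma|+\nu\sum_i\theta_i$. So $\varphi$ satisfies (2) for large $\lambda$.

The function $g$ is bounded below and lower semicontinuous on $\mathcal X'\times\mathbb R$. Extend it over $S_f\times\mathbb R$ by its infimum. It is then an increasing limit of bounded continuous functions $g_j$, and $(\varphi,-g_j)\in K_\lambda$. For $v$ of finite energy, (6) and monotone convergence give

$$E_\lambda(v)\ge F(v):=\int\varphi\,dD_xv+\iint g\,d\mu_x\,dx.$$

By (4) and (5), $F(\mathbb 1_u)=MS_\lambda(u)\ge E_\lambda(\mathbb 1_u)$. Put $G=g-\partial_x\psi$. Integrating by parts in $x$ and then in $t$,

$$F(v)-F(\mathbb 1_u)=\iint\big[G(x,t)-G(x,u(x))\big]\,d\mu_x(t)\,dx.$$

**Strict minimality.** Write $s=t-u(x)$. There is $s_0>0$ such that, for large $\lambda$, each $H_i$ is constant on $(u(x)-s_0,u(x)+s_0)$ whenever $0<|x-\xi_i|\le\delta^2$. Using $\sigma'=\lambda we$, we find for a.e. $x$

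$$G(x,t)-G(x,u)=\lambda w\big[s^2+2e\,(s-T(s))\big]-wu'^2\,(1-T'(s))^2+\mathcal R.$$

The term $\mathcal R$ collects the contributions of the $H_i$. It vanishes for $|s|<s_0$ and is uniformly $O(\delta^{-2})$.

For $|s|\le\delta$, the right side equals $\lambda ws^2$. For $|s|>\delta$, it equals $(1+o(1))\lambda ws^2$ uniformly, by (10) and $\lambda=\delta^{-4}$. Hence, for large $\lambda$,

$$E_\lambda(v)\ge E_\lambda(\mathbb 1_u)+\frac\lambda2\iint w\,(t-u)^2\,d\mu_x\,dx.$$

So $\mathbb 1_u$ is the unique solution, and its approximate gradient is zero a.e. Up to closure, each of $\Gamma_u$ and $\Gamma_f$ consists of the graph over $\mathcal X'$ and the vertical segments over the $\xi_i$. Therefore $d_H(\Gamma_u,\Gamma_f)\le\|e\|_\infty=o(\lambda^{-1/4})$. $\square$
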